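# Local Stability of Two-Species Dynamic Flux Balance Models Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamic flux balance models describe bioreactors by differential equations with lexicographic linear programs embedded. Their first-order approximations are continuous piecewise linear systems. This work characterizes the stability regions of such systems. For rational families whose parameters range over a box and enter through a linear term, the regions are exactly the effectively open sets. Each of these sets is also the stability region of a steady state of a mass-conserving, two-species chemostat with artificial metabolic networks and Michaelis–Menten uptake, the parameters being maximal uptake rates. The steady state is exponentially stable on the set and unstable off it. Hence local stability is undecidable, even for one fixed pair of organisms. It is also shown that finding an approximate uninvadable steady state of a mass-conserving chemostat with these kinetics takes polynomial time for one species and is PPAD-complete for two.

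**Keywords** Lexicographic Linear Programming · Dynamic Flux Balance Analysis · Piecewise Linear Systems · Stability · Undecidability · Nonsmooth Equation Solving

**Mathematics Subject Classification** 34D20 · 49J52 · 68Q17 · 90C31 · 92C42

## 1 Introduction

Dynamic flux balance analysis (DFBA) couples the mass balances of a bioreactor to one linear program (LP) per organism [1]. Ties between optimal fluxes are broken by a lexicographic LP (LLP), which makes the model Lipschitz continuous but nonsmooth [2,3]. Such models are intended for the design of processes run by microbial communities [4], and a continuous process must operate at a stable steady state. Gomez, Höffner, Khan and Barton [5] computed Nesterov's lexicographic derivatives [6] of LLPs and used them to find steady states by Newton's method. In their example Newton's method finds two steady states, only one of which is reached by their simulations. For a smooth model, the eigenvalues of the Jacobian would settle stability outside of borderline cases. It is natural to ask for a corresponding test based on generalized derivatives.

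Exponential stability is inherited from the directional derivative [7], which here is a continuous piecewise linear vector field, also called a conewise linear system. Stability of such systems has been characterized in the plane [8]. In three dimensions, two stable linear pieces can already form an unstable system [9]. Undecidability theorems are known for global properties in discrete time [10] and for hybrid systems [11], but they do not cover these differential equations.

In this paper, we prove that no algorithmic test exists, and we identify the sets that replace the semialgebraic stability regions of linear theory. Section 2 defines the models, which are well mixed, conserve mass and have Michaelis–Menten uptake without inhibition. Section 3 shows that the stability regions of rational piecewise linear systems with a parameterized linear term are exactly the effectively open sets. Section 4 realizes each such set in a DFBA model with two specially constructed organisms. It also shows that finding an approximate uninvadable steady state is a polynomial-time problem for one species and PPAD-complete for two. Section 5 gives two examples, the first of which establishes undecidability.

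## 2 Mathematical Preliminaries

Norms and distances refer to the maximum norm. We write $t_+=\max\{t,0\}$, $t_-=(-t)_+$ and, for $a\ge0$, $\operatorname{sat}(t;a)=\max\{-a,\min\{t,a\}\}$. These operations act on vectors componentwise. The vector of ones is $\mathbf 1$.

### 2.1 Definition of DFBA Models

An *organism* has a stoichiometry matrix $S$ for its internal metabolites, a matrix $E$ giving the net uptake of each external metabolite, and a vector $g$ giving the biomass formed. For uptake bounds $b\ge0$ it solves

$$\max_v\ g^Tv,\quad\text{s.t. } Sv=0,\ Ev\le b,\ v\ge0.\tag{1}$$

It then maximizes or minimizes each component of $Ev$ in a prescribed order, keeping all earlier objectives optimal. Let $h(b)$ be the value of $Ev$ selected by this LLP.

**Assumption 2.1** For every organism, $g\ge0$ and each reaction conserves mass: $\mathbf 1^TE=\mathbf 1^TS+g^T$.

The point $v=0$ is feasible, and $Ev$ is bounded because $Ev\le b$ and $\mathbf 1^TEv=g^Tv\ge0$. Thus $h$ is well defined. It is piecewise linear [5, Proposition 3.1].

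**Definition 2.1** A *DFBA model* consists of finitely many organisms (species) $j$, a dilution rate $D>0$, a feed $s^{\rm in}\ge0$, and kinetics $u^j_i(s_i)=V^j_is_i/(K^j_i+s_i)$ with $V_i^j\ge0$ and $K_i^j>0$. Put $e^j(s)=h^j(u^j(s))$ and $\mu_j(s)=\mathbf 1^Te^j(s)$. The biomasses $X_j$ and concentrations $s$ obey

$$\dot X_j=(\mu_j(s)-D)X_j,\qquad \dot s=D(s^{\rm in}-s)-\sum_jX_je^j(s).\tag{2}$$

The nonnegative orthant is invariant, since $\dot s_i\ge0$ when $s_i=0$. Stability for (2) is understood locally, in the sense of Lyapunov, with nonnegative initial states. Summing (2) gives

$$\mathbf 1^T\dot X+\mathbf 1^T\dot s=D(\mathbf 1^Ts^{\rm in}-\mathbf 1^TX-\mathbf 1^Ts).\tag{3}$$

### 2.2 Piecewise Linear Systems

**Definition 2.2** [12]. A continuous function is *piecewise affine* (*piecewise linear*) if there are finitely many affine (linear) functions such that it agrees with one of them at each point. It is *rational* if they have rational coefficients.

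These functions are Lipschitz and closed under composition, and the piecewise linear ones are positively homogeneous. The distance to a finite union of rational polytopes is rational piecewise affine. If $G$ is piecewise affine and bounded, then

$$\hat G(x,r):=rG(x/r)\ \text{ for } r>0,\qquad \hat G(x,r):=0\ \text{ for } r\le0$$

is continuous, and hence piecewise linear.

A *circuit* has inputs $v_1,\dots,v_m$ and gates $v_l=(\sum_{i<l}c_{li}v_i)_+$ for $m<l\le N$, with rational $c_{li}$. By the max-min representation [12, Proposition 2.2.2] and the identity $\max\{a,b\}=a+(b-a)_+$, every nonnegative rational piecewise linear function is a gate of some circuit.

The following lemma is standard; compare [7].

**Lemma 2.1** *Let $F$ be piecewise linear, and suppose all solutions of $\dot\zeta=F(\zeta)$ tend to zero. Then:*

*(a) They satisfy $\|\zeta(t)\|\le Ce^{-\alpha t}\|\zeta(0)\|$ for some $C,\alpha>0$.*

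*(b) If $d$ is continuous and $d(t)\to0$, all solutions of $\dot\zeta=F(\zeta)+d(t)$ tend to zero.*

*(c) The origin is locally exponentially stable for $\dot\zeta=F(\zeta)+O(\|\zeta\|^2)$.*

*Proof:* By compactness of the unit sphere there is $T_0$ such that every solution starting on it has norm below $1/2$ at some time in $[1,T_0]$. Homogeneity and Gronwall's inequality give (a). Choose $T$ with $Ce^{-\alpha T}\le1/4$. A forced solution satisfies

$$\|\zeta(t+T)\|\le\tfrac14\|\zeta(t)\|+C'\sup_{[t,t+T]}\|d\|,$$

and at intermediate times the same bound holds with $C$ in place of $1/4$. This gives (b). In (c), it shows that a sufficiently small norm is halved over each interval of length $T$. □

### 2.3 Effectively Open Sets

**Definition 2.3** A subset $U$ of a closed rational box $Q$ is *effectively open* if some algorithm lists open boxes $B_1,B_2,\dots$ with rational corners such that $U=Q\cap\bigcup_nB_n$.

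The list may be finite or empty. All constructions below can be carried out from the listing algorithm.

## 3 Stability Regions of Piecewise Linear Systems

Stability concerns every nearby initial state, so it is not enough to simulate a computation from a prepared one. We overcome this with Hooper's method of recursively restarted simulations [13], which was applied to discrete-time stability in [10]. Appendix B explains why the earlier stability results cannot be used directly, and credits the other devices we borrow.

### 3.1 Trajectories Confined to a Polyhedral Set

**Proposition 3.1** *Let $W\subset[0,1]^k$ be effectively open. There are a finite union $P\subset[0,1]^d\times[0,1]^k$ of rational polytopes and rational piecewise affine maps $\Phi,\Phi^-:\mathbb R^d\to\mathbb R^d$ such that:*

*(a) If $(a,p)\in P$, then $\Phi(a)\in[0,1]^d$ and $\Phi^-(\Phi(a))=a$.*

*(b) For $p\in[0,1]^k$, there exists $a$ with $(\Phi^n(a),p)\in P$ for all $n\ge0$ if and only if $p\notin W$.*

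*Proof:* See Appendix A. □

A computation is stored in the digits of $a$, so the passage to continuous time must be exact.

**Proposition 3.2** *Let $W\subset[0,1]^k$ be effectively open. There are a bounded rational piecewise affine field $G$ on some $\mathbb R^{n}$ and a nonempty finite union $\Omega\subset[-13,13]^n\times[0,1]^k$ of rational polytopes with the following property. For $p\in[0,1]^k$, some solution of $\dot\xi=G(\xi)$ satisfies $(\xi(t),p)\in\Omega$ for all $t\ge0$ if and only if $p\notin W$.*

*Proof:* For $|y|\le c$,

$$\int_{\mathbb R}\operatorname{sat}\big(y;(c-|\theta|)_+\big)\,d\theta=2cy-y|y|.$$

The quadratic term does not depend on $c$. Therefore the piecewise affine pulse

$$\chi(\theta,y):=\tfrac12\Big[\operatorname{sat}\big(y;(2-|\theta|)_+\big)-\operatorname{sat}\big(y;(1-|\theta|)_+\big)\Big]$$

has integral exactly $y$ when $|y|\le1$. It vanishes for $|\theta|\ge2$, and satisfies $|\chi|\le1/2$ and $y\chi\ge0$.

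Take $P,\Phi,\Phi^-$ from Proposition 3.1. Let $\xi=(\theta,\eta,a,a')\in\mathbb R^{2+2d}$ and $\ell(\theta)=(\theta-12)_+-\theta_-$. Consider

$$\begin{aligned}
\dot\theta&=\eta,\qquad \dot\eta=-\ell(\theta),\\
\dot a&=\operatorname{sat}\big(\chi(\theta-6,\,a'-\Phi^-(a'));\ \eta_+\big),\\
\dot a'&=\operatorname{sat}\big(\chi(\theta-2,\Phi(a))-\chi(\theta-10,a);\ \eta_+\big).
\end{aligned}$$

Let $\Omega$ consist of the points with $a,a'\in[0,1]^d$ and $p\in[0,1]^k$ such that

$$|\eta|\le1,\quad|\ell(\theta)|\le1,\quad|\eta|+|\ell(\theta)|\ge1,\tag{4}$$

$$\theta\ge0\quad\text{or}\quad\big(a'=0\text{ and }(a,p)\in P\big).\tag{5}$$

Define $G$ by applying $\operatorname{sat}(\cdot\,;1)$ to the right-hand sides. This changes nothing on $\Omega$.

The quantity $\eta^2+\ell(\theta)^2$ is conserved. If it is positive, $(\theta,\eta)$ is periodic, and $\theta$ crosses $[0,12]$ back and forth at constant speed, turning outside this interval. Thus (4) holds for all time exactly when the conserved value is $1$.

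In that case $a$ and $a'$ move only during forward crossings, where $\eta=1$. Suppose a crossing starts at $(a,0)$ with $(a,p)\in P$. In each of the windows $[0,4]$, $[4,8]$ and $[8,12]$, one register is at rest and determines the increment of the other. The result is

$$(a,0)\mapsto(a,\Phi(a))\mapsto(\Phi(a),\Phi(a))\mapsto(\Phi(a),0).$$

Each coordinate moves monotonically within a window, so it stays in $[0,1]$. Condition (5) imposes the starting condition at every left turn. The claim now follows from Proposition 3.1(b). □

### 3.2 Characterization of the Stability Regions

**Theorem 3.1** *A set $U\subset[1,2]^k$ is effectively open if and only if there are a rational piecewise linear $F$ and rational matrices $A_1,\dots,A_k$, in some dimension, such that $U$ is the set of $\kappa\in[1,2]^k$ for which the origin of*

$$\dot\zeta=F(\zeta)+\sum_{i=1}^k\kappa_iA_i\zeta\tag{6}$$

*is asymptotically stable. For effectively open $U$, the system can be chosen so that:*

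*(a) If $\kappa\in U$, then for each $\alpha<1$ there is $C$ with $\|\zeta(t)\|\le Ce^{-\alpha t}\|\zeta(0)\|$ for all solutions.*

*(b) If $\kappa\notin U$, then some solution satisfies $\|\zeta(t)\|\ge e^t$ for all $t\ge0$.*

*Proof:* Given (6), let $m_T(\kappa)$ be the largest norm at time $T$ of a solution starting on the unit sphere. By homogeneity and Lemma 2.1(a), asymptotic stability holds exactly when $m_T(\kappa)<1$ for some integer $T\ge1$. Gronwall's inequality gives a computable Lipschitz constant for $m_T$. Euler's method on a grid of initial states evaluates $m_T$ at rational points to any accuracy. Listing the rational boxes on which these estimates certify $m_T<1$, for some $T$, shows that the stability region is effectively open.

Conversely, let $U$ be effectively open, and put $p_i=\kappa_i/(2+\kappa_i)$. Intersect the listed boxes with $]0,3[^k$ and apply this change of variables. This gives an effectively open $W\subset[0,1]^k$ such that, for $\kappa\in[1,2]^k$, we have $p\in W$ exactly when $\kappa\in U$.

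Take $G$ and $\Omega$ from Proposition 3.2, and let $\rho=\min\{1,\operatorname{dist}(\cdot,\Omega)\}$. Fix a rational $\nu>0$ such that $\nu\hat G$ and $\nu\hat\rho$ have Lipschitz constants at most $1/2$. For $\zeta=(r,w,x,q)\in\mathbb R^{2+n+k}$ define

$$\begin{aligned}
\dot r&=-r+2\min\{r,2r-w\}_+,\\
\dot w&=-w+2\min\{w,2r\}_++\nu\hat\rho(x,q,r),\\
\dot x&=-x+2\operatorname{sat}(x;14r_+)+\nu\hat G(x,r),\\
\dot q_i&=-q_i+\kappa_i(r-q_i).
\end{aligned}\tag{7}$$

This system has the form (6). The ratio $w/r$ will accumulate every departure from $\Omega$, and will switch off growth permanently once it is large.

Suppose $\kappa\notin U$, and let $\xi$ be the confined solution from Proposition 3.2. Substitution shows that

$$\bar\zeta(t)=e^t\big(1,\tfrac12,\xi(\nu t),p\big)\tag{8}$$

solves (7). This proves (b).

Suppose $\kappa\in U$. We claim that every solution eventually satisfies $\dot r=-r$. This is immediate if $r(0)\le0$. Otherwise $r$ stays positive, and $\omega=w/r$ obeys

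$$\dot\omega=2\psi(\omega)+\nu\rho(x/r,q/r),\qquad
\psi(\omega)=\begin{cases}-\omega,&\omega\le0,\\0,&0\le\omega\le1,\\ \omega(\omega-1),&1\le\omega\le2,\\2,&\omega\ge2.\end{cases}$$

Hence $\omega$ is nondecreasing. If it ever exceeds $1$, it reaches $2$ in finite time, and $\dot r=-r$ from then on.

Assume instead that $\omega\le1$ for all time. Then $\dot r=r$, so $q/r\to p$, and $\xi=x/r$ is a bounded solution of

$$\dot\xi=-2\xi+2\operatorname{sat}(\xi;14)+\nu G(\xi).$$

The nonnegative function $t\mapsto\rho(\xi,q/r)$ is Lipschitz and has integral at most $(1-\omega(0))/\nu$. It therefore tends to zero. The positive limit set of $\xi$ is then a nonempty invariant subset of $\{\xi:(\xi,p)\in\Omega\}$, where the field equals $\nu G$. This contradicts Proposition 3.2 and proves the claim.

Each of $w$, $x$ and $q$ satisfies a linear equation with decay rate at least $1$ and forcing $O(|r|)$. Thus every solution is $O(te^{-t})$ as $t\to\infty$. By homogeneity, adding $\alpha\zeta$ to the field multiplies solutions by $e^{\alpha t}$. Lemma 2.1(a), applied to the shifted field, gives (a). □

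**Remark 3.1** On the open cone $\mathcal C=\{0<w<r,\ \|x\|<14r\}$, the variables $z=(r,w,x)$ satisfy $\dot z=z+\nu(0,\hat\rho,\hat G)$. The ball of radius $e^t/20$ about $\bar\zeta(t)$ lies in $\mathcal C$. These two facts will make the instability survive quadratic perturbations.

## 4 Steady States of DFBA Models

### 4.1 Organisms That Evaluate Circuits

Minimizing the gates of a circuit one after another is an LLP. Geometric weights turn it into a single LP, as in Mehta's reduction [14]. The next proposition gives this LP a mass-conserving stoichiometry in which the weighted objective is growth.

**Proposition 4.1** *From a circuit and a rational $\beta>0$ one can construct, in polynomial time, an organism satisfying Assumption 2.1. It takes up a growth substrate, a fuel and one metabolite per input. It secretes a waste and one metabolite per gate. Let $b_0$ be the substrate bound, $b'$ the vector of input bounds, and $v^*$ the values of the circuit at $b'$. Then:*

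*(a) At every optimum of (1), the substrate uptake is $b_0$ and $b_0\le\mu\le b_0+\beta\|b'\|$, where $\mu=g^Tv$.*

*(b) The construction supplies a constant $\varphi$ such that, if the fuel bound is at least $\varphi\mathbf 1^Tv^*$, the optimum is unique. Inputs are then taken up and gate metabolites secreted at the rates $v^*$. The fuel uptake, the waste secretion and $\mu-b_0$ are linear in $v^*$.*

*Proof:* Let $\Lambda\ge1$ be an integer bounding all sums $\sum_i|c_{li}|$, and put $\beta_i=\beta(3\Lambda)^{-i}$. The internal metabolites are a precursor and one intermediate $M_l$ per gate. One-to-one reactions convert substrate to precursor (flux $v_0$), precursor to biomass (flux $\mu$), and each $M_l$ to waste. Each node $i$ of the circuit has a further reaction, with flux $v_i$:

- An input reaction takes up one unit of its metabolite and makes $\beta_i$ units of precursor.
- A gate reaction secretes one unit of its metabolite, makes one unit of $M_i$, and uses $\beta_i$ units of precursor.
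- Both kinds use $c_{li}$ units of $M_l$ for each gate $l>i$, a negative amount meaning production. Both take up $\varphi$ units of fuel and release the excess mass as waste.

Choose $\varphi$ so large that every excess is nonnegative. Eliminating the internal balances reduces (1) to maximizing

$$\mu=v_0+\sum_{i=1}^m\beta_iv_i-\sum_{l>m}\beta_lv_l$$

subject to $v\ge0$, the uptake bounds, $\mu\ge0$, and $v_l\ge\sum_{i<l}c_{li}v_i$ for every gate. Raising $v_0$ to $b_0$ is always feasible, and so is setting all node fluxes to zero. Since $\sum_i\beta_i\le\beta$, this proves (a).

For (b), drop the fuel bound and the constraint $\mu\ge0$. The relaxed LP is bounded, so it has an optimum. Suppose that at an optimum some node $i$ is an input below its bound, or a gate above $(\sum_{i'<i}c_{ii'}v_{i'})_+$. Raise that input, or lower that gate, by a small $t>0$. Raise every gate $l>i$ by $\Lambda^{l-i}t$. Feasibility is preserved, and $\mu$ increases by at least $\beta_it(1-\sum_{n\ge1}3^{-n})>0$, a contradiction. Thus the node fluxes equal $v^*$. This point satisfies both dropped constraints, so it is the unique optimum of (1). □

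### 4.2 Stability

**Theorem 4.1** *Let $U\subset[1,2]^k$ be effectively open. There is a family of two-species DFBA models satisfying Assumption 2.1, indexed by $\kappa\in[1,2]^k$, with the following properties.*

*(a) Each $\kappa_i$ is the common value of four maximal uptake rates. All other data are fixed rational numbers.*

*(b) One rational state, with $X_1=X_2=1$, is a steady state for every $\kappa$. Near it, LP (1) has a unique optimum for both species.*

*(c) This steady state is exponentially stable if $\kappa\in U$, and unstable if $\kappa\notin U$.*

*Proof:* Write the first three lines of (7) as $\dot z=F_0(z,q)$. Let $\gamma\ge1$ be an integer Lipschitz constant of $F_0$. Let $j'$ denote the species other than $j$.

*Construction.* Take $D=1$ and build both species by Proposition 4.1 with $\beta=1$. Each has its own growth substrate, with feed $2$ and kinetics $2s/(1+s)$. Each has its own fuel, with feed $1$ and kinetics $s/(1+s)$. Nothing else is fed.

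For every coordinate of $(z,q)$, species $j$ has two input metabolites, called *signals* and labeled $+$ and $-$. Their kinetics are $\gamma s/(1+s)$ for a coordinate of $z$, and $\kappa_is/(1+s)$ for $q_i$. From the uptake rates $u^\pm$, its circuit forms $\tilde z=(u_z^+-u_z^-)/\gamma$ and $\tilde q=u_q^+-u_q^-$. Let $\tilde r$ be the first coordinate of $\tilde z$. The output gates secrete the signals of species $j'$ at the rates

$$\big((1+\gamma)\tilde z+F_0(\tilde z,\tilde q)\big)_\pm\ \text{ for } z,\qquad \tilde r_\pm\ \text{ for each } q_i.$$

The other gate metabolites and the wastes are taken up by neither species.

The state in which both biomasses, both substrates and both fuels equal $1$, and all other concentrations vanish, is steady. Near it the signals are small, so Proposition 4.1(b) applies. This proves (a) and (b).

*First-order model.* Let $y=(y_1,y_2)$ be the deviation from the steady state, where $y_1$ contains the signal concentrations. Define $Z=(z^1,q^1,z^2,q^2)$, a linear function of $y_1$, by

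$$z^j=s_z^{j,+}-s_z^{j,-},\qquad q_i^j=\kappa_i(s_{q_i}^{j,+}-s_{q_i}^{j,-}).$$

The quantities $\tilde z,\tilde q$ formed by species $j$ equal $z^j,q^j$ up to $O(\|y\|^2)$. Up to a remainder of that order, (2) is therefore

$$\dot y_1=H_1y_1+\Psi_1(Z),\qquad \dot y_2=H_2y_2+\Psi_2(y_1),\tag{9}$$

with $\Psi_1,\Psi_2$ piecewise linear. The matrix $H_1$ is diagonal, with entries $-1-\gamma$ and $-1-\kappa_i$. The matrix $H_2$ is block diagonal. Its blocks are $-1$ and, for each biomass and its substrate, $\begin{bmatrix}0&1/2\\-1&-3/2\end{bmatrix}$. Both matrices are Hurwitz. Subtracting the equations of paired signals in (9) gives

$$\dot z^j=(1+\gamma)(z^{j'}-z^j)+F_0(z^{j'},q^{j'}),\qquad \dot q_i^j=-(1+\kappa_i)q_i^j+\kappa_ir^{j'}.\tag{10}$$

*The case $\kappa\in U$.* Along a solution of (10), let $\Delta=\|(z^1-z^2,q^1-q^2)\|$, and consider a coordinate attaining this norm. For a coordinate of $z$, its absolute value changes at rate at most $-2(1+\gamma)\Delta+\gamma\Delta$. For $q_i$, the rate is at most $-(1+\kappa_i)\Delta+\kappa_i\Delta$. Hence $\Delta(t)\le e^{-t}\Delta(0)$.

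Thus $(z^1,q^1)$ solves (7) with a vanishing forcing, and $Z\to0$ by Lemma 2.1(b). Then $y_1\to0$ and $y_2\to0$ in (9). Lemma 2.1(c), applied to (9), gives exponential stability for (2).

*The case $\kappa\notin U$.* With $\bar\zeta$ from (8), the function $\delta\bar Z=\delta(\bar\zeta,\bar\zeta)$ solves (10) for every $\delta>0$. Start the full model (2) with $y_2=0$ and with nonnegative signals of size $O(\delta)$ such that $Z(0)=\delta\bar Z(0)$. Put $\lambda(t)=\delta e^t$ and $\mathcal E=\|Z-\delta\bar Z\|$. For constants $M$ and $\lambda_0$ chosen below, consider an initial time interval on which

$$\mathcal E\le\lambda/20,\qquad\|y\|\le M\lambda,\qquad\lambda\le\lambda_0.\tag{11}$$

The remainders in (9) and (10) are then at most $C_0M^2\lambda^2$. By Remark 3.1, both $Z$ and $\delta\bar Z$ lie in $\mathcal C\times\mathcal C$. There the right-hand side of (10) is a linear map plus a term with Lipschitz constant $1/2$. The linear map has nonnegative off-diagonal entries and row sums $\pm1$. Hence the upper right derivative of $\mathcal E$ is at most $\frac32\mathcal E+C_0M^2\lambda^2$. Since $\mathcal E(0)=0$ and $\lambda^2$ grows at rate $2$,

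$$\mathcal E\le2C_0M^2\lambda^2.$$

Also $\|Z\|\le14\lambda$. Variation of constants in the two lines of (9) therefore gives

$$\|y\|\le C_1(\lambda+M^2\lambda^2).$$

The constants $C_0,C_1$ do not depend on $M$ or $\delta$, and we may assume $\|y(0)\|\le C_1\delta$.

Take $M=3C_1$. Choose $\lambda_0$ so small that $M^2\lambda_0\le1$, that $2C_0M^2\lambda_0<1/20$, and that the remainder estimate is valid for $\|y\|\le M\lambda_0$. The first two inequalities in (11) then hold strictly, so by continuity they persist until $\lambda=\lambda_0$. At that time $r^1\ge0.95\lambda_0$. Since $\delta$ can be arbitrarily small, the steady state is unstable. □

**Remark 4.1** By (b), the theorem holds for every choice of secondary objectives. The steady state sits at a kink because the cross-fed metabolites are absent there. System (9) is the directional derivative of the model in feasible directions, and it has an explicit finite description. Thus the obstacle to a stability test is not a lack of derivative information.

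### 4.3 Computation

Washout is always a steady state, so the meaningful task is to find one that no species can invade.

**Definition 4.1** An *$\epsilon$-steady state* is a point $(X,s)\ge0$ at which $\|\dot s\|\le\epsilon$ and $|\min\{X_j,D-\mu_j(s)\}|\le\epsilon$ for every $j$.

PPAD is the class of search problems for which finding approximate Brouwer fixed points is complete [15].

**Theorem 4.2** *Consider finding an $\epsilon$-steady state of a DFBA model with rational data satisfying Assumption 2.1, with $\epsilon>0$ given in binary.*

*(a) The problem is in PPAD.*

*(b) For one species, it is solvable in polynomial time.*

*(c) For two species, it is PPAD-hard, even when $\epsilon$ is a sufficiently small absolute constant.*

*Proof:* See Appendix A. □

## 5 Examples of Stability Regions

Both examples have $k=1$ and apply to Theorems 3.1 and 4.1 alike.

**Example 5.1** For each $n\ge1$ such that the $n$th Turing machine halts, list the open interval of radius $2^{-n-2}$ about $1+2^{-n}$. The point $1+2^{-n}$ lies in the union exactly when that machine halts. Hence, for one fixed pair of organisms, no algorithm decides stability from the rational input $\kappa$. This remains true under the promise that the steady state is either exponentially stable or unstable. For (7), the largest exponential growth rate is $-1$ or at least $1$, so it cannot even be computed with error less than $1$.

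**Example 5.2** List an open interval of length $2^{-n}/100$ about the $n$th rational number, $n\ge1$. The resulting steady state is exponentially stable for every rational $\kappa\in[1,2]$. Yet it is unstable with probability at least $0.99$ when $\kappa$ is drawn uniformly from $[1,2]$.

## 6 Conclusions

Generalized derivatives of lexicographic linear programs can be computed, but no algorithm can turn them into a complete stability test for dynamic flux balance models. Two growth-maximizing species already produce every effectively open stability region. The second species also takes the search for uninvadable steady states from polynomial time to PPAD-completeness.

These are worst-case results. The networks are artificial, their constants are exact, and the basin of attraction may be extremely small. Sufficient conditions for stability therefore remain useful for particular organisms. Spatial models with a single organism and product inhibition, such as the bubble column of [5], are not covered here.

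## Appendices

### Appendix A

#### Proof of Proposition 3.1

We use programs with finite control and finitely many stacks. A stack may hold a finite or an infinite word. A run *aborts* when an instruction cannot be carried out, for example when it reads an empty stack.

*A machine that detects $p\in W$.* Call a dyadic cube $c+[0,2^{-m}]^k\subset[0,1]^k$, with $m\ge2$, *admissible* if its closed $3\cdot2^{-m}$-neighborhood lies in one of the boxes listed for $W$. The admissible cubes can be enumerated, and they cover $W$.

Stack machines simulate Turing machines. Hence there is a deterministic machine $\mathcal M$ that behaves as follows when *properly started*, that is, in its initial state with a marker $\#$ on top of each of its work stacks.

- It runs forever, never pushes or pops $\#$, and pushes at most one symbol per stack in each step.
- One work stack, the output stack, has symbols in $\{0,1\}^{k+1}$ besides $\#$. We regard them as tracks $0,\dots,k$.
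- It enters a *query state* once for each admissible cube, and at no other time. The output stack then holds $m$ symbols above $\#$. Read from the top, track $0$ gives the binary digits of $2^{1-m}$, and the other tracks give those of $c$.

Attach a real register $y\in[0,1]^{k+1}$ to the output stack. Pushing $\sigma$ replaces $y$ by $(y+\sigma)/2$, and popping $\sigma$ replaces it by $2y-\sigma$, where $\#$ counts as the zero vector. The run aborts if $y$ leaves the cube. A step from a query state aborts unless

$$\max_{1\le i\le k}|p_i-y_i|\ge y_0.\tag{12}$$

At a query of a properly started machine, whatever the initial $y$, the point $(y_1,\dots,y_k)$ lies in the queried cube and $2\cdot2^{-m}\le y_0\le3\cdot2^{-m}$. Thus (12) fails if $p$ is in that cube, and holds if $p\notin W$. Consequently, if $p\notin W$, no properly started copy of $\mathcal M$ aborts. If $p\in W$, there is $N$ such that every properly started copy aborts within $N$ steps.

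*Recursive restarts.* Add two stacks $\mathsf T_0,\mathsf T_1$ with symbols $\bullet$ (a token) and $\#$. Add a call stack, which saves return addresses and the control state of $\mathcal M$. For $i\in\{0,1\}$, define the procedure $\mathrm{Sim}_i$:

1. Push $\#$ on $\mathsf T_i$ and on every work stack. Put $\mathcal M$ in its initial state.
2. While the top of $\mathsf T_{1-i}$ is a token: call $\mathrm{Sim}_{1-i}$; move a token from the top of $\mathsf T_{1-i}$ to $\mathsf T_i$; perform one step of $\mathcal M$.
3. While the top of $\mathsf T_i$ is a token: move it to $\mathsf T_{1-i}$; pop each work stack whose top is not $\#$; call $\mathrm{Sim}_{1-i}$; abort unless the top of $\mathsf T_{1-i}$ is a token.
4. Pop $\#$ from $\mathsf T_i$ and from every work stack. Return, aborting unless the saved address is one of the two call sites in $\mathrm{Sim}_{1-i}$.

Let $|\mathsf T|\le\infty$ be the number of consecutive tokens on top of $\mathsf T$. The *budget* of a call to $\mathrm{Sim}_i$ is $|\mathsf T_{1-i}|$ at the time of the call.

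A call with finite budget $b$ makes inner calls with budgets $0,\dots,b-1$ and then $b-1,\dots,0$. By induction on $b$, it either aborts, or performs $b$ steps of a properly started copy of $\mathcal M$ and returns with all stacks and $y$ restored. Line 3 clears the work stacks because each holds at most $b$ symbols above its marker. A call with infinite budget makes only inner calls with finite budgets, so it either aborts or performs all steps of its copy.

Let $p\notin W$. The same induction shows that a call does not abort if its budget tokens rest on a marker or are infinite in number. Calling $\mathrm{Sim}_0$ with infinite budget therefore gives an infinite run.

Let $p\in W$, and suppose that some configuration, however ill-formed, has an infinite run. Every call made during this run has budget less than $N$, since otherwise it would abort. Each such call therefore returns and restores all data, and we treat it as a single instruction. All other instructions belong to *inherited* invocations, namely the initially active one and those resumed from the initial call stack.

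An inherited invocation of $\mathrm{Sim}_i$ cannot stay in line 2 forever, since the budgets of its calls would be unbounded. It cannot stay in line 3 forever, since that requires $|\mathsf T_i|=\infty$ and produces a call with infinite budget. So it returns, and there are infinitely many such returns.

Suppose the $n$th of these returns resumes $\mathrm{Sim}_i$, and let $b_n=|\mathsf T_i|$ at that moment. At either call site, the run continues only if a token is on top of $\mathsf T_{1-i}$. Thus $|\mathsf T_0|+|\mathsf T_1|\ge b_n+1$. Moving tokens preserves this sum, and line 4 is reached with $|\mathsf T_i|=0$. Hence $b_{n+1}\ge b_n+1$. If $b_n\ge1$, the resumed invocation makes a call in line 3 with budget at least $b_n-1$. The budgets are therefore unbounded, a contradiction.

We have shown that an infinite run exists exactly when $p\notin W$.

*Affine encoding.* For an alphabet $\{0,\dots,J-1\}$ with $J\ge2$, let $\phi_\sigma(t)=(t+2\sigma)/(2J-1)$. The intervals $\phi_\sigma([0,1])$ are disjoint. Represent a stack by $t\in[0,1]$, with top symbol $\sigma$ when $t\in\phi_\sigma([0,1])$, and regard it as empty when $t$ lies in a gap. Pushing and popping apply $\phi_\sigma$ and $\phi_\sigma^{-1}$. Every $t$ represents a finite or infinite word, and every infinite word is represented.

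Represent the control state by a further coordinate with distinct rational values, updated by translations. Split (12) into $2k$ alternatives, each a linear inequality. Every instruction $l$ is now an invertible rational affine map $\Phi_l$, applicable when $(a,p)$ lies in a rational polytope $P_l$. We include the conditions $a,\Phi_l(a)\in[0,1]^d$ in $P_l$, and discard empty polytopes.

Finally, add two more stacks. Instruction $l$ must pop the symbol $l$ from the first, and it pushes $l$ on the second. The existence of an infinite run is unaffected, since the first stack can be loaded with the instruction sequence of that run. The projections $Q_l$ of the $P_l$ onto the $a$-coordinates are now pairwise disjoint, and so are the sets $\Phi_l(Q_l)$.

For a large integer $L$, the componentwise minimum

$$\Phi(a)=\min_l\big[\Phi_l(a)+L\operatorname{dist}(a,Q_l)\mathbf 1\big]$$

agrees with $\Phi_l$ on $Q_l$. Define $\Phi^-$ in the same way from the maps $\Phi_l^{-1}$ on $\Phi_l(Q_l)$, and put $P=\bigcup_lP_l$. Both (a) and (b) follow. □

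#### Proof of Theorem 4.2

Each $h^j$ can be evaluated in polynomial time by linear programming. Its linear pieces come from basic solutions, so by Cramer's rule it has a Lipschitz constant of polynomial bit length. Let $m=\mathbf 1^Ts^{\rm in}$.

(a) Write $y=(X,s)\in\mathbb R^n$ and $f(y)=(\mu(s)-D\mathbf 1,\dot s)$. Let $\Pi$ be the projection onto $[0,m+1]^n$. Choose $L\ge m+1$, of polynomial bit length, bounding $\|f\|$ and the Lipschitz constant of $f$ on this box.

For a polynomial-time computable self-map of a box with such a Lipschitz bound, finding a point that moves by at most $\delta$ is in PPAD [16, Section 2]. Apply this to $y\mapsto\Pi(y+f(y))$ with $\delta=\min\{\epsilon/L,\ D/(2nL),\ 1/4\}$.

At the point found, every coordinate has $f_i\ge-\delta$ or $y_i\le\delta$. Since $\dot s_i\ge0$ when $s_i=0$, all components of $\dot s$ and $\dot X$ are at least $-L\delta$. By (3), $\mathbf 1^Ty\le m+1/2$. The upper faces of the box are therefore farther away than $\delta$, so $f_i\le\delta$ for all $i$. These inequalities show that $y$ is an $\epsilon$-steady state.

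(b) For $X\ge0$, let $\sigma_i(X)\in[0,s_i^{\rm in}]$ be the unique root of $D(s_i^{\rm in}-\sigma)=Xu_i(\sigma)$. Put

$$b(X)=u(\sigma(X)),\qquad\bar e(X)=h(b(X)),\qquad s(X)=s^{\rm in}-X\bar e(X)/D.$$

Since $\bar e\le b$, we have $s\ge\sigma\ge0$ and $u(s)\ge b$, with equality in each coordinate where $\bar e_i=b_i$. So passing from $b$ to $u(s)$ relaxes only inactive bounds. This does not change the lexicographic optimum, because a short step toward any better point would have been feasible before. Hence $e(s(X))=\bar e(X)$, and $\dot s=0$ at $(X,s(X))$.

It remains to choose $X$. Let $\bar\mu(X)=\mathbf 1^T\bar e(X)$. If $\bar\mu(0)\le D$, take $X=0$. Otherwise $m>0$, and $s(m)\ge0$ gives $\bar\mu(m)\le D$. Each $\sigma_i$ has Lipschitz constant $V_i/D$ and can be approximated by bisection.

Bisect on $[0,m]$, evaluating $\bar\mu$ to within $\epsilon/4$, and stop when the computed value is within $\epsilon/2$ of $D$. All signs used before stopping are correct. The Lipschitz bounds ensure that polynomially many steps suffice, and that a nonnegative approximation of $s(X)$ with polynomially many bits gives an $\epsilon$-steady state.

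(c) We reduce from Pure-Circuit, which is PPAD-complete [17]. Its variables take values in $\{0,1,\bot\}$, and each is the output of exactly one gate. The task is to satisfy all gates, which are of two types:

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs, at least one of which is not $\bot$. Both outputs equal the input if that is not $\bot$.

Define $\Gamma(t,r)$, for $t\ge0$ and $r\ge0$, with one component per variable. The output of a NOR gate with inputs $a,b$ has the component $\min\{r,(4r-5\max\{t_a,t_b\})_+\}$. The outputs of a PURIFY gate with input $a$ have the components $\min\{r,(5t_a-r)_+\}$ and $\min\{r,(5t_a-3r)_+\}$. Read numbers at most $1/5$ as $0$, numbers at least $4/5$ as $1$, and all others as $\bot$. Then any $t$ with $\|t-\Gamma(t,1)\|\le1/5$ satisfies every gate.

Build two species by Proposition 4.1 with $\beta=\epsilon^2$. Take $D=1$ and growth substrates as in Theorem 4.1. Species 1 takes up a reference metabolite, with feed $1$, at rate $r$. It also takes up a first set of signals at rates $t$, and its circuit secretes a second set at rates $\Gamma(t,r)$. Species 2 takes up the second set at rates $t'$, and its circuit secretes the first set at rates $t'$. Signals are not fed. All inputs have kinetics $s/(\epsilon(1+s))$. Let $R$ bound the fuel demand $\varphi\mathbf 1^Tv^*$ of either species for inputs in $[0,1/\epsilon]$. Give each species its own fuel, with feed $4R+2$ and kinetics $2Rs/(1+s)$. The construction has polynomial size.

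Consider an $\epsilon$-steady state. All implied constants below are absolute. Let $n_j$ be the substrate concentration of species $j$, and let $b_j=2n_j/(1+n_j)$. Proposition 4.1(a) and Definition 4.1 give

$$b_j\le\mu_j\le b_j+\epsilon,\qquad\mu_j\le1+\epsilon,\qquad|2-n_j-X_jb_j|\le\epsilon.$$

Thus $n_j\le1+O(\epsilon)$ and $X_j\ge1-O(\epsilon)>\epsilon$. It follows that $|\mu_j-1|\le\epsilon$, and then that $n_j$ and $X_j$ equal $1+O(\epsilon)$.

Each fuel is consumed at a rate of at most $2RX_j\le4R$. Its concentration is therefore at least $1$, and its uptake bound is at least $R$. Hence Proposition 4.1(b) applies.

For each input metabolite, $s+X_ju(s)$ equals the supply up to $\epsilon$. Consider in turn the reference metabolite, the second set of signals and the first set. In each case the supply is at most $1+O(\epsilon)$, so $u(s)\le2$ and $s=O(\epsilon)$. The three balances give

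$$r=1+O(\epsilon),\qquad t'=\Gamma(t,r)+O(\epsilon),\qquad t=t'+O(\epsilon).$$

Since $\Gamma$ has Lipschitz constant $4$ in $r$, we obtain $\|t-\Gamma(t,1)\|=O(\epsilon)$. This is at most $1/5$ for a small absolute constant $\epsilon$. □

### Appendix B

#### Relation to Earlier Undecidability Results

The closest earlier result is that of Blondel, Bournez, Koiran and Tsitsiklis [10]. They derive from Hooper's theorem that global asymptotic stability of saturated linear systems is undecidable in discrete time. Such maps need not be injective, whereas Lipschitz flows are. Moreover, a global property need not be visible near a steady state. Prabhakar and Viswanathan [11] prove undecidability of stability for hybrid systems, whose dynamics are allowed to jump; the right-hand side of (2) is continuous. Boundedness of arbitrary products of two matrices is undecidable [18], but there the switching is external and the growth rate can be approximated to any accuracy, in contrast with Example 5.1. None of these works characterizes stability regions.

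The recursion in Appendix A is a multistack version of Hooper's construction [13], close in spirit to those of [19,20]. Jeandel [21] related the infinite runs of Turing machines to effectively closed sets. The real encoding of stacks follows [22,23], the history stack follows Bennett [24], and clocked updates of two registers follow Branicky [25].

The steps specific to the present setting are the test (12) on a real parameter, the exact piecewise affine pulse $\chi$, the switch (7) from confinement to a gap in growth rates, and the cross-feeding realization that tolerates the curvature of the kinetics.
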